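# SEQUENTIAL QUADRATIC PROGRAMMING WITH GRADIENT SAMPLING CAN TAKE TIME EXPONENTIAL IN THE NUMBER OF CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the SQP-GS algorithm of Curtis and Overton, which minimizes an $\ell_1$ penalty function on $\mathbb{R}^n$ using $p$ gradients sampled independently for the objective and for each of $m$ constraints. The sample size $p=n+1$ yields convergence with probability one, but we show that the running time can be exponential in $m$. Consider convex Lipschitz problems with $n\ge2$, an exact initial penalty, and a bounded level set. Under mild conditions on the algorithm's parameters, the worst-case expected number of iterations needed to reach a small accuracy $\tau$ lies between $\frac12(C_1p\tau^{n-1})^{-r}$ and $C_2\tau^{-1}\max\{1,C_2/(p\tau^{n-1})\}^{m+n+1}$. Here $r\ge(m+n+1)/7$, and $C_1$ and $C_2$ do not depend on $m$, $p$, or $\tau$. A sample size of order $\tau^{1-n}$ is therefore the threshold between an iteration count exponential in $m$ and one independent of $m$. We also bound the time spent at each sampling radius on nonconvex problems. Finally, when the algorithm's perturbation steps are short, we show that exponential behavior occurs on an open set of robust linear programs in two variables.

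**Key words.** nonsmooth optimization, constrained optimization, sequential quadratic programming, gradient sampling, worst-case complexity, robust optimization

**AMS subject classifications.** 65K05, 68Q25, 90C25, 90C55, 90C60

## 1. Introduction.

This paper concerns the cost of solving

$$
\min_x\ f(x)\quad\text{s.t.}\quad c^j(x)\le0,\quad j=1,\dots,m,\tag{1.1}
$$

by gradient sampling. The functions $f,c^1,\dots,c^m:\mathbb{R}^n\to\mathbb{R}$ are Lipschitz, and each is continuously differentiable on an open set of full measure.

Gradient sampling (GS) was analyzed for unconstrained problems by Burke, Lewis, and Overton [4] and by Kiwiel [12]. Curtis and Overton [6] combined it with sequential quadratic programming (SQP) and an $\ell_1$ penalty. Their SQP-GS method converges with probability one whenever $p\ge n+1$ gradients are sampled for each function, regardless of $m$. Two design decisions are argued for in [6, section 2.1]. Each function receives its own independent sample, and the constraints are kept separate rather than aggregated into $\max_jc^j$.

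We ask how far this convergence theorem can be strengthened to an efficiency guarantee. For convex problems in a fixed dimension $n\ge2$, under the assumptions of section 3, Theorem 3.4 gives a threshold for reaching a small accuracy $\tau$:

- If $p$ is below a constant multiple of $\tau^{1-n}$, then the worst-case expected number of iterations is exponential in $m$.
- If $p$ is above a larger constant multiple of $\tau^{1-n}$, then it is $O(1/\tau)$, uniformly in $m$.

For fixed $p$, the worst case grows like $\tau^{-\Theta(n(m+n))}$ as $\tau\to0$. The lower bound holds however the bounded Hessian approximations are chosen.

The cause is a law of large numbers. When many constraints are violated, the subproblem works with the Minkowski sum of their sampled gradient polytopes. An average of independent random sets concentrates around its mean [1]. GS escapes from a difficult region by occasionally drawing an unusually informative sample, and concentration suppresses such events, since a fixed fraction of the constraints must now be lucky in the same iteration. In our lower bound the constraints are equal shares of one function. Increasing $m$ leaves the penalty function unchanged and supplies more gradients, yet it slows the method exponentially.

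Section 4 shows the same effect with distinct constraints, for robust linear programs started at infeasible points, provided that the algorithm's perturbation steps are short. With two variables, SQP-GS can need $e^{\Omega(m)}$ iterations, while on the aggregated problem its expected iteration count is bounded independently of $m$. With box uncertainty, large $n$, $m$ at least a constant multiple of $n$, and the default $p=2n$, it can need $e^{\Omega(mn)}$ iterations.

We now describe earlier work. To our knowledge, no upper or lower iteration bound has been published for SQP-GS. The absence of a rate is noted in [10], and the guarantees in the survey [3] and for the feasible variant [16] are asymptotic. Helou, Santos, and Simões [11] obtain a local linear rate for unconstrained GS on finite-max functions, along iterations whose samples are good. Polynomial bounds are known for methods that choose their sample points adaptively, both without constraints [7, 17] and with aggregated constraints [10]. Oracle lower bounds such as [13] concern unconstrained problems.

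The closest negative result is due to Gebken [9, Appendix A]. He gives an unconstrained nonconvex function for which GS recognizes stationarity only if a sample falls in a certain cone, and he computes that the chance of this in one iteration decays quickly with $n$. We borrow the device of a cone of small volume. Our examples are convex, control the entire run, and are exponential in $m$ for fixed $n$. For the related stalling of the gradient method with an inexact line search, see [2]. Our upper bound uses the Shapley–Folkman counting argument [15] and the exchangeability argument of [5, 8].

Section 2 recalls the algorithm. Section 3 states and proves the complexity bounds, section 4 treats robust linear programs, and section 5 lists what remains open.

## 2. SQP with independent sampling.

This section fixes notation for Algorithm 2.1 of [6]. We write $\|\cdot\|$ for the Euclidean norm, $\mathbb{B}_\epsilon(x)$ for a closed ball, and $[t]_+:=\max\{t,0\}$. The set $\mathcal D$ is an open set of full measure on which all problem functions are continuously differentiable.

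### 2.1. The subproblem.

The constraint violation and the penalty function are

$$
v(x):=\sum_{j=1}^m[c^j(x)]_+\quad\text{and}\quad\phi_\rho(x):=\rho f(x)+v(x).
$$

Put $\psi^0:=\rho f$, and put $\psi^j:=c^j$ for $j\ge1$. At an iterate $x_k\in\mathcal D$, set $y^j_0:=x_k$ and draw $y^j_1,\dots,y^j_p$ uniformly from $\mathbb{B}_\epsilon(x_k)$, for $j=0,\dots,m$. All draws are independent, and they lie in $\mathcal D$ almost surely. Define

$$
M^j(d):=\max_{0\le i\le p}\nabla\psi^j(y^j_i)^Td,\qquad
l(d):=\rho f(x_k)+M^0(d)+\sum_{j=1}^m[c^j(x_k)+M^j(d)]_+ .
$$

Given a symmetric matrix $H_k\succ0$, the search direction $d_k$ is the minimizer of

$$
q(d):=l(d)+\tfrac12d^TH_kd.\tag{2.1}
$$

The model reduction is $\Delta q_k:=q(0)-q(d_k)$, where $q(0)=\phi_\rho(x_k)$.

### 2.2. The iteration.

**Algorithm 2.1** (SQP-GS [6]).

1. Choose $x_0\in\mathcal D$, an integer $p\ge n+1$, positive numbers $\epsilon_0,\rho_0,\theta_0,\nu$, and $\eta,\gamma,\beta_\epsilon,\beta_\rho,\beta_\theta\in(0,1)$. Set $(\epsilon,\rho,\theta):=(\epsilon_0,\rho_0,\theta_0)$ and $k:=0$.
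2. Draw the sample points.
3. Compute $d_k$ and $\Delta q_k$ from (2.1).
4. If the test
$$\Delta q_k\le\nu\epsilon^2\tag{2.2}$$
fails, go to step 5. Otherwise, multiply $\theta$ by $\beta_\theta$ if $v(x_k)\le\theta$, and multiply $\rho$ by $\beta_\rho$ if not. Then multiply $\epsilon$ by $\beta_\epsilon$, set $x_{k+1}:=x_k$, and go to step 6.
5. Take the largest $\alpha_k\in\{1,\gamma,\gamma^2,\dots\}$ for which $x_{k+1}:=x_k+\alpha_kd_k$ satisfies
$$\phi_\rho(x_{k+1})\le\phi_\rho(x_k)-\eta\alpha_k\Delta q_k.\tag{2.3}$$
If this point is not in $\mathcal D$, perturb it by at most $\min\{\alpha_k,\epsilon\}\|d_k\|$ to a point of $\mathcal D$ that satisfies (2.3).
6. Increase $k$ by one and return to step 2.

Our arguments apply equally if (2.3) is made strict, in which case arbitrarily short perturbations always exist. A *stage* is a maximal run of iterations with the same radius $\epsilon$. It ends when (2.2) holds, which is the algorithm's certificate of approximate $\epsilon$-stationarity.

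## 3. Worst-case complexity.

The following assumptions hold for the rest of the paper.

*Assumption* 3.1. We have $n\ge2$ and $m\ge1$. The functions $f,c^1,\dots,c^m$ are Lipschitz on $\mathbb{R}^n$ with constants $L_0,L_1,\dots,L_m$, and they are continuously differentiable on $\mathcal D$.

*Assumption* 3.2. There are constants $\overline\xi\ge\underline\xi>0$ with $\underline\xi I\preceq H_k\preceq\overline\xi I$ for all $k$. The matrix $H_k$ is determined before the samples of iteration $k$ are drawn.

The reason for requiring $\mathcal D$ to have full measure is explained in [3]. The second part of Assumption 3.2 holds for the L-BFGS matrices in [6, section 4], and we need it only for upper bounds. By the *parameters* we mean $\underline\xi$, $\overline\xi$, and the scalars chosen in step 1 other than $p$.

**Definition 3.3.** *A problem* (1.1) *with starting point $x_0$ belongs to $\mathcal P(n,m,L,R)$ if the following hold:*

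- *all functions are convex, $L_0\le L$, and $\sum_{j=1}^mL_j\le L$;*
- *some feasible point $x_*$ minimizes $\phi_{2\rho_0}$ over $\mathbb{R}^n$;*
- *the set $\{x\mid v(x)\le2(\phi_{\rho_0}(x_0)-\phi_{\rho_0}(x_*))\}$ lies in $\mathbb{B}_R(x_*)$.*

*For such a problem, let $T_\tau:=\min\{k\mid f(x_k)\le f(x_*)+\tau,\ v(x_k)\le\tau\}$.*

The second condition says that $x_*$ solves (1.1) and that the initial penalty is exact with a factor of two to spare. Our main result follows.

**Theorem 3.4.** *Fix $n\ge2$ and the parameters.*

(a) *For each $\zeta\in(0,\frac12]$ there are $\tau_0,C_1>0$ with the following property. For all $\tau\in(0,\tau_0]$ and $m\ge1$, there are a strictly feasible problem and a ball such that each $x_0\in\mathcal D$ in that ball gives a member of $\mathcal P(n,m,1,1)$ satisfying*

$$
\mathbb P(T_\tau\le N)\le N(C_1p\tau^{n-1})^{r}\ \ \text{for all }N\ge0,\qquad
\mathbb E\,T_\tau\ge\tfrac12(C_1p\tau^{n-1})^{-r},
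$$

*where*

$$
r:=(n-1)\big(\lfloor(1-\zeta)m/n\rfloor+1\big).
$$

*This holds for every $p\ge n+1$ and every admissible choice of the matrices $H_k$ and the perturbations.*

(b) *Suppose that $\beta_\theta\ge\beta_\epsilon$. For all $L,R>0$ there is $C_2>0$ such that, for all $\tau\in(0,1]$, $m\ge1$, and $p\ge n+1$, every member of $\mathcal P(n,m,L,R)$ satisfies*

$$
\mathbb E\,T_\tau\le\frac{C_2}{\tau}\max\Big\{1,\frac{C_2}{p\tau^{n-1}}\Big\}^{m+n+1}.
$$

The values $\beta_\theta=0.8$ and $\beta_\epsilon=0.5$ used in [6] meet the condition in (b). Since $r\ge\max\{n-1,m/4\}\ge(m+n+1)/7$, the two exponents agree up to a constant factor. For $p\le\tau^{1-n}/(2C_1)$ the lower bound is at least $2^{m/4-1}$. For $p\ge C_2\tau^{1-n}$ the upper bound is $C_2/\tau$ for every $m$.

Part (b) rests on a bound for one stage that does not need convexity. Let $\Lambda>0$ be any upper bound for $\rho_0L_0+\sum_{j=1}^mL_j$, and put

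$$
\kappa:=\sqrt{\nu\underline\xi/2},\qquad\chi:=\min\{\nu,\gamma\kappa/2\}.
$$

**Theorem 3.5.** *Let $\hat n:=n-1$ if all problem functions are convex, and let $\hat n:=n$ otherwise. Define*

$$
P_\epsilon:=\bigg\lceil8(n+2)\Big(\frac{8\Lambda}{(1-\eta)\chi\epsilon}\Big)^{\hat n}\bigg\rceil .
$$

*Suppose that a stage with radius $\epsilon$ begins at a point where $\phi_\rho-\inf\phi_\rho\le G<\infty$. Conditionally on the past, its expected length is at most*

$$
2\Big(1+\frac{G}{\eta\chi\epsilon^2}\Big)\max\Big\{1,\frac{eP_\epsilon}{p}\Big\}^{m+n+1}.
$$

We begin with two facts about the subproblem. Below, $\omega_n$ is the volume of the unit ball in $\mathbb{R}^n$. Comparing this ball with a double cone and with a cylinder gives $2\omega_{n-1}/n\le\omega_n\le2\omega_{n-1}$.

**Lemma 3.6.** (a) *If* (2.2) *fails, then $\Delta q_k\ge\kappa\epsilon\|d_k\|$. In every iteration,*

$$
\phi_\rho(x_k)-\phi_\rho(x_{k+1})\ge\tfrac12\eta\kappa\epsilon\|x_{k+1}-x_k\|.\tag{3.1}
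$$

(b) *Let $\bar d\in\mathbb{R}^n$, $t>0$, and $\bar M^j\ge M^j(\bar d)$ for $j=0,\dots,m$. If $c^j(x_k)\ge\max\{0,-t\bar M^j\}$ for all $j\ge1$, then*

$$
\Delta q_k\ge-t\sum_{j=0}^m\bar M^j-\tfrac12\overline\xi t^2\|\bar d\|^2 .
$$

*Proof.* Strong convexity of $q$ gives $\Delta q_k\ge\frac12\underline\xi\|d_k\|^2$. Taking the geometric mean with $\Delta q_k>\nu\epsilon^2$ proves the first claim. Then (3.1) follows from (2.3) and $\|x_{k+1}-x_k\|\le2\alpha_k\|d_k\|$. If (2.2) holds, then (3.1) is trivial.

For (b), we have $[c^j(x_k)+tM^j(\bar d)]_+\le[c^j(x_k)]_++t\bar M^j$. Now use $\Delta q_k\ge q(0)-q(t\bar d)$. ∎

We next construct the problem for Theorem 3.4(a). Set $\delta:=12\tau$. Let $\bar\epsilon$ be the smallest number of the form $\epsilon_0\beta_\epsilon^i$, $i\ge0$, with $\eta\kappa\bar\epsilon\ge4\delta$, and set

$$
a:=\frac{3\sqrt{\nu\overline\xi}}{\zeta}\,\bar\epsilon,\qquad\sigma:=4(n-1)a .
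$$

For small $\tau$ the number $\bar\epsilon$ exists, and each of $\bar\epsilon$, $a$, and $\sigma$ lies between two constant multiples of $\tau$. Also $\sigma\ge24\kappa\bar\epsilon\ge96\delta$. We choose $\tau_0$ so small that $\tau\le\tau_0$ implies

$$
\tau\le\tfrac1{100},\qquad\bar\epsilon\le\tfrac1{16},\qquad\sigma\le\tfrac1{16},\qquad\zeta a^2/(2\overline\xi)\le\tau.\tag{3.2}
$$

Write $x=(s,w)\in\mathbb{R}^{n-1}\times\mathbb{R}$. Let $u_1,\dots,u_n\in\mathbb{R}^{n-1}$ be unit vectors forming a regular simplex, so that $\sum_iu_i=0$ and $u_i^Tu_{i'}=-1/(n-1)$ for $i\ne i'$. Define

$$
h_0(x):=\tfrac12\|s\|-\sigma w,\qquad h_i(x):=\tfrac14u_i^Ts-\delta w\ \ (1\le i\le n),\qquad h_{n+1}(x):=w-\tfrac12,
$$

and let $h:=\max_{0\le i\le n+1}h_i$. The problem and the starting points are

$$
f:=0,\qquad c^j:=(h+2\tau)/m\ \ (1\le j\le m),\qquad\|x_0\|\le\tfrac12\delta\bar\epsilon.\tag{3.3}
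$$

Thus $\phi_\rho=v=[h+2\tau]_+$ for all $\rho$ and $m$. We take $\mathcal D$ to be the set where $s\ne0$ and exactly one $h_i$ attains the maximum. This set is open and has full measure.

**Lemma 3.7.** *Problem* (3.3) *is strictly feasible and belongs to $\mathcal P(n,m,1,1)$. If all iterations before iteration $k$ use a radius of at least $\bar\epsilon$, then $\|x_k\|\le\bar\epsilon$ and $v(x_k)>\tau$.*

*Proof.* The function $h$ is convex and $1$-Lipschitz, and $h(0)=0$. At $x_*:=(0,\frac14)$ we have $h=-3\tau$, so $x_*$ is strictly feasible and minimizes $v$.

Since $\|x_0\|\le\tau/2$, the inequality $v(x)\le2v(x_0)$ implies $h(x)\le3\tau$. The pieces $h_0$ and $h_{n+1}$ then give $-\frac14\le w\le\frac34$ and $\|s\|\le6\tau+2\sigma\le\frac14$. Hence $\|x-x_*\|\le1$.

Because $\max_iu_i^Ts\ge0$, we have $v(x)\ge2\tau-\delta\|x\|$ for all $x$. Summing (3.1) yields

$$
2\delta\|x_k-x_0\|\le v(x_0)-v(x_k)\le\|x_0\|+\delta\|x_k\|.
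$$

Therefore $\delta\|x_k\|\le(1+2\delta)\|x_0\|\le\delta\bar\epsilon$. It follows that $v(x_k)\ge2\tau-\delta\bar\epsilon>\tau$. ∎

The algorithm must therefore complete the stage with radius $\bar\epsilon$ before it can reach accuracy $\tau$. The next lemma shows that this requires $r$ rare samples at once.

**Lemma 3.8.** *Consider an iteration with radius $\bar\epsilon$ on problem* (3.3). *Conditionally on the past,* (2.2) *holds with probability at most $(4epn(8\sigma)^{n-1})^r$.*

*Proof.* By Lemma 3.7, all samples lie in $\mathbb{B}_{2\bar\epsilon}(0)$, where $h_{n+1}$ is inactive. Call a sample *rare* if one of $h_1,\dots,h_n$ is active there. A rare sample satisfies $\|s\|\le4(\sigma-\delta)w$, so it lies in the cylinder $0\le w\le2\bar\epsilon$, $\|s\|\le8\sigma\bar\epsilon$. Each sample is thus rare with probability at most

$$
2(\omega_{n-1}/\omega_n)(8\sigma)^{n-1}\le n(8\sigma)^{n-1}=:\mu .
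$$

The probability that at least $r$ of the $mp$ constraint samples are rare is at most

$$
\binom{mp}{r}\mu^r\le(emp\mu/r)^r\le(4ep\mu)^r .
$$

It remains to show that (2.2) fails when fewer than $r$ of them are rare. At least $n-1$ of the pieces $h_1,\dots,h_n$ are inactive at $x_k$. By the definition of $r$, one of these, say $h_i$, is active at no more than $(1-\zeta)m/n$ constraint samples. Let $\bar d:=(\sigma u_i,1)$. Then $\|\bar d\|^2\le2$, and for $i'\in\{1,\dots,n\}\setminus\{i\}$,

$$
\nabla h_0^T\bar d\le-\tfrac12\sigma\le-a,\qquad\nabla h_{i'}^T\bar d\le-a,\qquad\nabla h_i^T\bar d\le(n-1)a .
$$

We may therefore take $\bar M^j=(n-1)a/m$ for the constraints that sampled $h_i$, $\bar M^j=-a/m$ for the other constraints, and $\bar M^0=0$. The sum of these numbers is at most $-\zeta a$.

Let $t:=\zeta a/(2\overline\xi)$. By Lemma 3.7 and (3.2), $c^j(x_k)>\tau/m\ge ta/m$. Lemma 3.6(b) now gives

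$$
\Delta q_k\ge t\zeta a-\overline\xi t^2=\frac{\zeta^2a^2}{4\overline\xi}=\tfrac94\nu\bar\epsilon^2>\nu\bar\epsilon^2,
$$

so (2.2) fails. ∎

We turn to the upper bounds. In the next two lemmas, $x_k$, $\epsilon$, $\rho$, and $H_k$ are fixed. The first is the Shapley–Folkman count applied to (2.1).

**Lemma 3.9.** *Let each function have an arbitrary finite list of samples in $\mathcal D$, in addition to $x_k$. There is a set of at most $m+n+1$ samples, with at most $n+1$ from any one list, such that deleting any of the other samples changes neither $d_k$ nor $\Delta q_k$.*

We call such a set a *basis*.

*Proof.* The function $l$ is a sum of $m+1$ maxima of affine pieces, where for each constraint one piece is identically zero. Optimality of $d_k$ means that $-H_kd_k$ is a sum of $m+1$ convex combinations of gradients of active pieces, one combination for each maximum. This is a system of $n+m+1$ linear equations in nonnegative weights. It therefore has a solution with at most $n+m+1$ positive weights. Each maximum has at least one positive weight, so none has more than $n+1$.

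Select the samples whose pieces have positive weight. After other samples are deleted, every maximum keeps its value at $d_k$, and the same weights certify that $d_k$ is optimal. ∎

For $y$ uniform in $\mathbb{B}_\epsilon(x_k)$, define

$$
V_j:=\mathbb P_y\big(\nabla\psi^j(y)^Td_k>M^j(d_k)\big).
$$

This is a function of the samples. Although $d_k$ depends on all $m+1$ lists, the mean of $V_j$ has a bound that does not involve $m$. The argument is that of [5, 8].

**Lemma 3.10.** *If $P$ samples are drawn for each function, then $\mathbb EV_j\le(n+2)/(P+1)$ for every $j$.*

*Proof.* Add one more independent sample to list $j$. Let $d^+$ solve the enlarged subproblem, and let $d^{(i)}$ solve it with $y^j_i$ removed. Call $i\in\{1,\dots,P+1\}$ *exceptional* if

$$
\nabla\psi^j(y^j_i)^Td^{(i)}>\max_{0\le i'\le P+1,\ i'\ne i}\nabla\psi^j(y^j_{i'})^Td^{(i)} .
$$

By exchangeability, each index is exceptional with probability $\mathbb EV_j$. Fix a basis of the enlarged subproblem. For indices outside it we have $d^{(i)}=d^+$, so at most one of them is exceptional. Hence at most $n+2$ indices are exceptional in total. ∎

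The next lemma converts a bound on $V_j$ into a bound on the model error.

**Lemma 3.11.** *Let $\psi$ be $\lambda$-Lipschitz and continuously differentiable on $\mathcal D$. Let $\|u\|\le\epsilon/2$ and $M\ge-\lambda\|u\|$. Let $V$ be the probability that $\nabla\psi(y)^Tu>M$ for $y$ uniform in $\mathbb{B}_\epsilon(x)$. Then*

$$
\psi(x+u)-\psi(x)-M\le4\lambda\epsilon(8V)^{1/n}.
$$

*If $\psi$ is convex, then the exponent $1/n$ may be replaced by $1/(n-1)$.*

*Proof.* Call the left-hand side $E$. We may assume $E>0$. Since $E\le2\lambda\|u\|$, we have $\lambda>0$, $u\ne0$, and $\varrho:=E/(4\lambda)\le\epsilon/4$. For every $z\perp u$ with $\|z\|\le\varrho$,

$$
\psi(x+z+u)-\psi(x+z)\ge M+E/2 .
$$

For almost every such $z$, the function $F(t):=\nabla\psi(x+z+tu)^Tu-M$ is defined for almost every $t$ and satisfies $\int_0^1F\ge E/2$. As $F\le2\lambda\|u\|$, the points of the segment from $x+z$ to $x+z+u$ at which $F>0$ have total length at least $\varrho$.

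If $\psi$ is convex, then $F$ is nondecreasing and hence positive for $t\ge1$. In particular, it is positive on the segment $\epsilon/2\le t\|u\|\le3\epsilon/4$, which has length $\epsilon/4$.

All these points lie in $\mathbb{B}_\epsilon(x)$. Integrating over $z$ and using $\omega_n\le2\omega_{n-1}$ gives $V\ge\frac12(\varrho/\epsilon)^n$ in general and $V\ge\frac18(\varrho/\epsilon)^{n-1}$ in the convex case. Both claims follow. ∎

We can now prove the two theorems.

*Proof of Theorem* 3.5. Condition on the past at an iteration of the stage. Let $\alpha$ be the largest element of $\{1,\gamma,\gamma^2,\dots\}$ with $\alpha\|d_k\|\le\epsilon/2$. Call the pair $(d_k,\Delta q_k)$ *good* if (2.2) holds or the step size $\alpha$ satisfies (2.3).

If (2.2) fails, then

$$
\alpha\Delta q_k\ge\chi\epsilon^2.\tag{3.4}
$$

This is immediate when $\alpha=1$. Otherwise it follows from $\alpha\|d_k\|>\gamma\epsilon/2$ and Lemma 3.6(a). A good pair therefore either ends the stage or gives $\alpha_k\ge\alpha$ and reduces $\phi_\rho$ by at least $\eta\chi\epsilon^2$.

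Suppose first that $P:=\max\{p,P_\epsilon\}$ samples are drawn for each function. Let $\lambda_0:=\rho L_0$, let $\lambda_j:=L_j$ for $j\ge1$, and set

$$
Z:=\sum_{j=0}^m4\lambda_j\epsilon(8V_j)^{1/\hat n}.
$$

Apply Lemma 3.11 to each $\psi^j$ with $u=\alpha d_k$ and $M=\alpha M^j(d_k)$. If (2.2) fails, then $d_k\neq0$, and convexity of $l$ gives

$$
\phi_\rho(x_k+\alpha d_k)\le l(\alpha d_k)+Z<\phi_\rho(x_k)-\alpha\Delta q_k+Z .
$$

By (3.4), the pair is good whenever $Z\le(1-\eta)\chi\epsilon^2$. Jensen's inequality and Lemma 3.10 give

$$
\mathbb EZ\le4\Lambda\epsilon\big(8(n+2)/P\big)^{1/\hat n}\le\tfrac12(1-\eta)\chi\epsilon^2 .
$$

By Markov's inequality, the pair is good with probability at least $\frac12$.

If $p<P$, generate the actual samples by drawing $P$ points for each function and keeping a uniformly random subset of size $p$ from each list, independently. Let a basis of the large subproblem have $b_j$ elements in list $j$. Since $b_j\le n+1\le p$, the whole basis is kept with conditional probability

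$$
\prod_{j=0}^m\frac{p(p-1)\cdots(p-b_j+1)}{P(P-1)\cdots(P-b_j+1)}\ge\Big(\frac p{eP}\Big)^{m+n+1}.
$$

Here we used that the geometric mean of the $b_j$ largest factors of $p!$ is at least $(p!)^{1/p}\ge p/e$. When the basis is kept, the two subproblems give the same pair.

In all cases, each iteration is good with conditional probability at least $\frac12\min\{1,p/(eP_\epsilon)\}^{m+n+1}$. The stage contains at most $1+G/(\eta\chi\epsilon^2)$ good iterations, and the bound follows. ∎

*Proof of Theorem* 3.4. For part (a), use problem (3.3). Choose $C_1$ so that $4en(8\sigma)^{n-1}\le C_1\tau^{n-1}$ for all $\tau\le\tau_0$, and put $Q:=(C_1p\tau^{n-1})^r$. By Lemma 3.7, the event $T_\tau\le N$ requires that one of the first $N$ iterations has radius $\bar\epsilon$ and satisfies (2.2). By Lemma 3.8, this has probability at most $NQ$. Consequently,

$$
\mathbb ET_\tau\ge\sum_{N=0}^\infty[1-NQ]_+\ge\frac1{2Q}.
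$$

For part (b), take $\Lambda:=(1+\rho_0)L$. In this part, a *constant* depends only on $n$, $L$, $R$, and the parameters. For $\rho\le\rho_0$ define

$$
\Gamma_\rho:=\phi_\rho-\phi_\rho(x_*),\qquad
\Psi_\rho:=\frac{\Gamma_\rho}{1-\rho/(2\rho_0)}=v+\frac{\rho}{2\rho_0-\rho}\big(\phi_{2\rho_0}-\phi_{2\rho_0}(x_*)\big).
$$

The last term is nonnegative. Hence $\Psi_\rho$ is nondecreasing in $\rho$, $v\le\Psi_\rho$, and $0\le\Gamma_\rho\le\Psi_\rho\le2\Gamma_\rho$. The value $\Psi_\rho(x_k)$, taken with the current $\rho$, thus never increases during the run. It follows that $v(x_k)\le2\Gamma_{\rho_0}(x_0)$, and so $\|x_k-x_*\|\le R$ for all $k$.

We next bound the error at the end of a stage. For $y\in\mathbb{B}_\epsilon(x_k)\cap\mathcal D$, convexity gives

$$
\psi^j(x_k)+\nabla\psi^j(y)^T(x_*-x_k)\le\psi^j(x_*)+2\lambda_j\epsilon .
$$

Hence $l(x_*-x_k)\le\phi_\rho(x_*)+2\Lambda\epsilon$. If (2.2) holds, then evaluating $q$ at $t(x_*-x_k)$ with $t:=\epsilon/\epsilon_0\le1$ yields

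$$
\nu\epsilon^2\ge t\big(\Gamma_\rho(x_k)-2\Lambda\epsilon\big)-\tfrac12\overline\xi t^2R^2 .
$$

With $A:=2\Lambda+\nu\epsilon_0+\overline\xi R^2/(2\epsilon_0)$, every stage therefore ends with

$$
\Gamma_\rho(x_k)\le A\epsilon\quad\text{and}\quad v(x_k)\le\Psi_\rho(x_k)\le2A\epsilon.\tag{3.5}
$$

Since $\beta_\theta\ge\beta_\epsilon$, the ratio $\theta/\epsilon$ never decreases. It is multiplied by $1/\beta_\epsilon$ whenever $\rho$ is reduced, and by (3.5) such a reduction requires $\theta/\epsilon<2A$. Thus $\rho$ stays above a constant $\rho_{\min}>0$. By (3.5), every stage also ends with $f(x_k)-f(x_*)\le A\epsilon/\rho_{\min}$. Hence there is a constant $C_3>0$ such that $T_\tau$ is at most the total length of the stages with $\epsilon\ge C_3\tau$.

The first stage begins with $\Gamma_\rho\le\Lambda R$. By (3.5) and the monotonicity of $\Psi_\rho$, a later stage with radius $\epsilon$ begins with $\Gamma_\rho\le2A\epsilon/\beta_\epsilon$. By Theorem 3.5, each stage with $\epsilon\ge C_3\tau$ has expected length at most

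$$
\frac{C_4}{\epsilon}\max\Big\{1,\frac{C_4}{p\tau^{n-1}}\Big\}^{m+n+1}
$$

for a constant $C_4$. Summing over the geometric sequence of radii proves (b). ∎

## 4. Robust linear programs.

The constraints in (3.3) are identical, and the problem is tuned to the line search constant $\eta$. Neither feature is needed for exponential behavior. Robust optimization is among the applications in [6], and we consider here the robust linear program

$$
\min_x\ g^Tx\quad\text{s.t.}\quad(a_j+u)^Tx\le b_j\ \ \forall u\in\mathcal U,\quad j=1,\dots,m.\tag{4.1}
$$

Its constraint functions are $c^j(x)=h(x)+a_j^Tx-b_j$, where $h$ now denotes the support function of the polytope $\mathcal U$.

Each example involves a length $W>0$. Throughout this section we assume that $\rho_0\|g\|\le\frac1{10}$ and that *the perturbations in step* 5 *have total length at most $W/8$*. The conclusions do not depend on $\eta$, $\gamma$, or $\underline\xi$, and we have not optimized the numerical constants.

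Given $z\in\mathbb{R}^n$, call iteration $k$ *misleading* if (2.2) fails and the set

$$
S_k:=\sum_{j=0}^m\operatorname{conv}\{\nabla\psi^j(y^j_i)\mid0\le i\le p\}
$$

contains $-\lambda z$ for some $\lambda>0$.

**Lemma 4.1.** *Suppose that $z^Tx_0\ge W$ and that every constraint is violated wherever $z^Tx\ge\frac78W$. If all iterations before iteration $k$ are misleading, then iteration $k$ begins with $\epsilon=\epsilon_0$, $\rho=\rho_0$, $\phi_{\rho_0}(x_k)\le\phi_{\rho_0}(x_0)$, and $z^Tx_k\ge\frac78W$.*

*Proof.* Only the last claim needs an argument. In a misleading iteration $i$ at which all constraints are violated,

$$
0\ge l(d_i)-\phi_\rho(x_i)\ge\sum_{j=0}^mM^j(d_i)\ge-\lambda z^Td_i .
$$

So $z^Td_i\ge0$. By induction, $z^Tx$ can decrease only through the perturbations. Their total length, which in this section we measure in the norm $\|z\|\,\|\cdot\|$, is at most $W/8$. ∎

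In the first example $\|z\|=1$. In the second, $\|z\|\le\sqrt n$, so a total Euclidean length of $W/(8\sqrt n)$ suffices.

*Example* 4.2. Solve (4.1) in two variables $x=(s,w)$, with

$$
\mathcal U=\operatorname{conv}\{(\pm2K,-5),(\pm K,1)\},\qquad\|a_j\|\le\tfrac1{10},\qquad\tfrac18W\le b_j\le\tfrac14W,
$$

where $W>0$ is arbitrary and $K\ge360p(1+3W/\epsilon_0)$.

Here $h(x)=\max\{2K|s|-5w,\ K|s|+w\}$, so $h(x)\ge\|x\|$ and $h(x)\ge K|s|$. The feasible set is a compact neighborhood of the origin.

**Proposition 4.3.** *In Example* 4.2*, let $m\ge30\nu\epsilon_0^2/W+5\overline\xi W$. Let $x_0\in\mathcal D$ satisfy $w_0\ge W$ and $h(x_0)\le2W$. With probability at least $1-2Ne^{-m/30}$, each of $x_0,\dots,x_N$ violates every constraint by at least $W/2$.*

*Proof.* Take $z=(0,1)$. If $w\ge\frac78W$, then $c^j(x)\ge0.9h(x)-W/4\ge W/2$. By Lemma 4.1, it suffices to show the following: if all earlier iterations are misleading, then iteration $k$ is misleading with conditional probability at least $1-2e^{-m/30}$.

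Let $\bar a:=(\rho_0g+\sum_ja_j)/m$ and $\bar b:=\sum_jb_j/m$, so that $\|\bar a\|\le\frac15$. At both $x_0$ and $x_k$ we have $\phi_{\rho_0}(x)/m=h(x)+\bar a^Tx-\bar b$. Hence $\frac45h(x_k)\le\frac65h(x_0)$, and so $h(x_k)\le3W$.

Call $(\pm K,1)$ the *inner* gradients of $h$ and $(\pm2K,-5)$ the *outer* ones. Inner gradients occur only where $K|s|\le6w$. In the sampling ball this forces $|s|\le\varrho:=6(3W+\epsilon_0)/K$. We also have $|s_k|\le\varrho$. The strip $|s-s_k|\le2\varrho$ has probability at most $3\varrho/\epsilon_0\le1/(20p)$, and its two sides carry the two outer gradients.

A given constraint therefore samples an inner gradient with probability at most $0.05$. Since $p\ge3$, it samples both outer gradients with probability at least $1-2(61/120)^3>0.73$. By Hoeffding's inequality, each of the following fails with probability at most $\exp(-2(0.13)^2m)\le e^{-m/30}$:

- (i) at least $0.6m$ constraints sample both outer gradients;
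- (ii) at most $0.18m$ constraints sample an inner gradient.

Assume (i). For the constraints that miss an outer gradient, select any sampled gradient of $h$. The sum of these vectors and $m\bar a$ has first coordinate at most $mK$ in absolute value and second coordinate at most $0.6m$. The remaining constraints can supply any first coordinate in $[-1.2mK,1.2mK]$, with second coordinate at most $-3m$. Thus $S_k$ contains a negative multiple of $z$.

Assume (ii), and let $\bar d:=(-2\operatorname{sign}(s_k)/K,\,1)$, so that $\|\bar d\|\le1.05$. The inner product of $\bar d$ with $\nabla h(x_k)$ or with an outer gradient is at most $-1$. With an inner gradient it is at most $3$. We may take $\bar M^j=3.105$ for the constraints counted in (ii), $\bar M^j=-0.895$ for the others, and $\bar M^0=0.105$. The sum is at most $-0.07m$. Lemma 3.6(b) with $t=W/2$ gives

$$
\Delta q_k\ge mW/30-\overline\xi W^2/7>\nu\epsilon_0^2 .
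$$

So the iteration is misleading whenever (i) and (ii) hold. ∎

For instance, take the values $p=4$, $\epsilon_0=\rho_0=0.1$, and $\nu=10$ from [6], together with $H_k=I$, $W=1$, $K=45{,}000$, and $m=1500$. In exact arithmetic, with probability greater than $0.99$, every constraint remains violated by at least $\frac12$ for $10^{19}$ iterations.

Aggregation removes the dependence on $m$ in this example. Let $c:=\max_jc^j$, which is $(2K+6)$-Lipschitz. Each $c^j+b_j$ is positively homogeneous and at least $0.9\|x\|$. Multiplying an infeasible $x$ by $\min_jb_j/(c^j(x)+b_j)$ thus gives a feasible point within distance $c(x)/0.9$. Since $2\rho_0\|g\|\le\frac15$, the exactness condition of Definition 3.3 holds. Moreover, $c(x)\ge0.9\|x\|-W/4$, so the aggregated problem lies in $\mathcal P(2,1,L,R)$ with $L$ and $R$ independent of $m$. If $\beta_\theta\ge\beta_\epsilon$, then by Theorem 3.4(b) the same algorithm solves it to accuracy $\tau$ in $O(\tau^{-5})$ expected iterations, uniformly in $m$.

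Example 4.2 uses an elongated uncertainty set. In higher dimensions the unit box, which gives the interval case of Soyster's model [14], is enough.

*Example* 4.4. Solve (4.1) in $n$ variables, with

$$
\mathcal U=[-1,1]^n,\qquad\|a_j+\tfrac12z\|\le\tfrac1{10},\qquad\tfrac1{16}W\le b_j\le\tfrac18W,\qquad W:=\frac{\epsilon_0}{300n},
$$

where $z$ has ones in its first $\lfloor n/2\rfloor$ coordinates and zeros elsewhere.

**Proposition 4.5.** *There is an absolute constant $n_0$ with the following property. In Example* 4.4*, let $n\ge n_0$, $n+1\le p\le e^{n/1024}$, and $m\ge\max\{1,4800(\nu+\overline\xi)\epsilon_0\}\,n$. Let $x_0\in\mathcal D$ satisfy $z^Tx_0\ge W$ and $\|x_0\|_1\le2W$, and let the perturbations have total Euclidean length at most $W/(8\sqrt n)$. With probability at least $1-2Ne^{-mn/30000}$, each of $x_0,\dots,x_N$ violates every constraint by at least $W/5$.*

*Proof.* Here $h(x)=\|x\|_1$. If $z^Tx\ge\frac78W$, then $c^j(x)\ge0.4\|x\|_1-W/8\ge W/5$. As before, we assume that all earlier iterations are misleading and bound the probability that iteration $k$ is not.

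Let $\bar a:=(\rho_0g+\sum_j(a_j+z/2))/m$, so that $\|\bar a\|\le\frac15$. From $\phi_{\rho_0}(x_k)\le\phi_{\rho_0}(x_0)$ we obtain $0.3\|x_k\|_1\le1.7\|x_0\|_1$, so $\|x_k\|\le12W$. The sampling ball therefore lies in $\mathbb{B}_{\epsilon_0+12W}(0)$. The ratio of the volumes of these balls is $(1+1/(25n))^n\le1.05$. Hence the law of a sampled gradient $\varsigma\in\{\pm1\}^n$ of $h$ is at most $1.05$ times the uniform law.

We first examine $S_k$. Fix a unit vector $d$. Under the uniform law, $\varsigma^Td$ is symmetric, with second moment $1$ and fourth moment at most $3$. By the Paley–Zygmund inequality, it exceeds $\frac12$ with probability at least $3/32$. Using this for $t\le3$ and Hoeffding's inequality for $t>3$, we obtain, under the actual law,

$$
\mathbb P(\varsigma^Td\le\tfrac12-t)\le e^{-t/100}\quad\text{for all }t\ge0 .
$$

Let $\varsigma^j_i:=\nabla h(y^j_i)$. The variables $Z_j:=[\frac12-\max_{1\le i\le p}d^T\varsigma^j_i]_+$ are independent and satisfy $\mathbb P(Z_j>t)\le e^{-pt/100}$. Thus $\mathbb Ee^{pZ_j/200}\le2$, and

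$$
\mathbb P\Big(\sum_{j=1}^mZ_j>m/5\Big)\le2^me^{-pm/1000}.
$$

Take a union bound over a $1/(10\sqrt n)$-net of the unit sphere with at most $(21\sqrt n)^n$ points. Each maximum is $\sqrt n$-Lipschitz in $d$. For $m\ge n\ge n_0$, outside an event of probability $e^{-mn/2000}$, every unit vector $d$ therefore satisfies

$$
\sum_{j=1}^m\max_i d^T\varsigma^j_i\ge\big(\tfrac12-\tfrac15-\tfrac1{10}\big)m=\tfrac15m .
$$

In that case $\sum_j\operatorname{conv}\{\varsigma^j_i\}$ contains $\mathbb{B}_{m/5}(0)$, and in particular it contains $-m\bar a$. Hence $-mz/2\in S_k$.

We next examine the test. Let $\bar d\in\{\pm1\}^n$ equal $1$ on the support of $z$ and $-\operatorname{sign}(x_k)$ elsewhere. Then $\nabla h(x_k)^T\bar d\le0$. By Hoeffding's inequality, a given constraint has a sample with $\varsigma^T\bar d>n/16$ with probability at most $1.05pe^{-n/512}\le1.05e^{-n/1024}$. For large $n$, the probability that more than $m/20$ constraints have such a sample is at most

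$$
2^m\big(1.05e^{-n/1024}\big)^{m/20}\le e^{-mn/30000}.
$$

Suppose that at most $m/20$ do. We have $a_j^T\bar d\le-\lfloor n/2\rfloor/2+\sqrt n/10$. For large $n$ we may thus take $\bar M^j=7n/8$ for those constraints, $\bar M^j=-n/8$ for the others, and $\bar M^0=\sqrt n/10$. The sum is at most $-mn/16$. Lemma 3.6(b) with $t=W/n$ gives

$$
\Delta q_k\ge mW/16-\overline\xi W^2/(2n)>\nu\epsilon_0^2 .
$$

So iteration $k$ is misleading with conditional probability at least $1-2e^{-mn/30000}$. ∎

## 5. Conclusion.

The convergence theorem for SQP-GS cannot be strengthened to a bound that is subexponential in the number of constraints while the sample size depends on the dimension alone. This is so even for convex problems in the plane. On the convex class of Definition 3.3, with $\beta_\theta\ge\beta_\epsilon$, the sample size needed to avoid exponential growth has order exactly $\tau^{1-n}$.

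Three questions remain open. First, below the threshold our two exponents do not coincide. Their ratio tends to $(1-\zeta)(1-1/n)$ as $m\to\infty$, and the factor $1-1/n$ arises because the gradient at $x_k$ may supply one of the $n$ rare pieces to every constraint at once. Second, for nonconvex problems Theorem 3.5 uses a sample size of order $\epsilon^{-n}$ to remove the dependence on $m$, and we do not know whether that order is necessary. Third, our lower bounds use infeasible starting points and the rule that only (2.2) reduces the sampling radius. They do not cover feasible variants such as [16], or variants that also reduce the radius after a very short step.
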